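# How Large Must Big-M Be? Size–Penalty Trade-offs for the Collapsed k-Core Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Collapsed $k$-Core Problem asks for $b$ nodes whose deletion leaves the smallest $k$-core. Cerulli, Serra, Sorgente, Archetti and Ljubić found a compact linear program for the $k$-core and dualized it to obtain a single-level model. Linearizing that model takes a big-M penalty. We study how large the penalty must be when their linear program may be replaced by any other. For every fixed $k\ge3$, formulations of polynomial size need a penalty of $2^{n/\mathrm{polylog}\,n}$ on some $n$-node graphs of maximum degree $k+1$. The known formulation works with $2^n$, so its exponent is nearly optimal. We also construct larger formulations with smaller penalties, and show that a polynomial penalty costs size $2^{\tilde\Theta(\sqrt n)}$. For sizes $s$ with $n^{1/3}\le\log s\le\sqrt n/\mathrm{polylog}\,n$, the best penalty is $2^{\tilde\Theta(n/\log^2 s)}$. All bounds are unconditional and allow arbitrary real coefficients.

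## 1 Introduction

A standard model of engagement in a social network assumes that a user leaves once fewer than $k$ of her friends remain. One departure can cause others, and the users who survive the cascade form the $k$-core. In the Collapsed $k$-Core Problem (Zhang et al., 2017), a leader deletes $b$ nodes so as to make the $k$-core as small as possible.

Cerulli et al. (2023) treat this as a bilevel problem in which a follower computes the $k$-core. They show that the follower's problem is a compact linear program (LP), and their best-performing model is obtained by dualizing it. That model contains products of the leader's binary variables $w_i$ with the multipliers of the linking constraints $y_i\le1-w_i$, and it is passed to a nonlinear solver. The usual way to linearize such products is to bound the multipliers by a constant $M$. Equivalently, the follower solves

$$\max\Big\{c(y,\xi)-M\sum_{i}w_iy_i\ :\ (y,\xi)\in P\Big\}$$

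over a polyhedron $P$ that does not depend on $w$. Duality then gives a mixed-integer linear program with coefficients $M$.

A large $M$ weakens the relaxation and conflicts with the solver's integrality tolerance, so much effort in interdiction goes into reducing it. We ask whether a better choice of $P$ can always make $M$ small, or whether the cascade itself forces it to be large.

**Contributions.** Let $M_k(n,s)$ be the best penalty achievable on all graphs with at most $n$ nodes by formulations with at most $s$ inequalities. For fixed $k\ge3$ and $s\ge n^3$, we prove

$$
\begin{aligned}
\log M_k(n,s)&\le O\big(n\log^3n/\log^2s+\log n\big)&&\text{(Theorem 1)},\\
\log M_k(n,s)&\ge\Omega\big(n/(\log^2s\,\log n)\big)-2\quad\text{if }\log s\ge n^{1/3}&&\text{(Theorem 2)},\\
\log M_k(n,s)&\ge\Omega\big(n/\log^{120}s\big)-2&&\text{(Theorem 3)}.
\end{aligned}
$$

These bounds determine both ends of the trade-off, up to polylogarithmic factors in the exponents. At polynomial or quasi-polynomial size, the best penalty is $2^{\tilde\Theta(n)}$. With a polynomial penalty, the best size is $2^{\tilde\Theta(\sqrt n)}$. The condition $k\ge3$ is necessary, since for $k\le2$ the known LP works with $M=n^2$. The lower bounds also apply to the integrality tolerance of monotone mixed-integer models, whether or not they come from duality.

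Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the formulations. Section 5 constructs the hard instances, Section 6 develops the functionals used to analyze them, and Section 7 proves the lower bounds. Section 8 concludes.

## 2 Literature Review

Zhang et al. (2017) proved that the Collapsed $k$-Core Problem is NP-hard, and Luo et al. (2021) studied its parameterized complexity. The simulation of circuits by $k$-cores, for $k\ge3$, goes back to Anderson and Mayr (1984).

Penalty reformulations are classical in interdiction (Israeli and Wood, 2002). Lim and Smith (2007) and Croella et al. (2026) derive small penalties for flow and shortest-path followers. For bilevel LPs, trial-and-error choices of big-M can fail (Pineda and Morales, 2019), verifying a choice is hard (Kleinert et al., 2020), and a valid value of polynomial encoding length can be computed (Buchheim, 2023). These results concern a given lower-level LP. We bound the penalty over all LPs for the same follower.

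Our bounds use the link between formulations and nonnegative rank (Yannakakis, 1991). This link has given exponential size bounds for exact and approximate formulations (Rothvoss, 2017; Pelleriti and Pokutta, 2026). The matrices that arise here are the shifted matrices of Hrubeš (2020), with shift $1/M$. They correspond to the monotone LPs of de Oliveira Oliveira and Pudlák (2019). Fleming et al. (2022) showed that shift $1$ can be hard for functions with small monotone circuits. Part (2026) proves superpolynomial nonnegative rank bounds at inverse-polynomial shifts for matrices arising from tautologies. Sheshadri (2026) treats circuits built from LPs whose bit length counts toward the cost.

The closest antecedent is due to Göös et al. (2022). They show that low-degree Sherali–Adams proofs need coefficients $\exp(n^{\Omega(1)})$ to simulate resolution, and they ask for communication analogues of their results. We borrow their idea of gaining a constant factor per stage from paths that merge. Their theorem concerns one hierarchy, whereas ours concern all formulations. Theorem 3 also cannot follow from a lower bound on the product $sM$, which is what a fixed separating hyperplane gives: by Theorem 1, that product can be $2^{\tilde O(n^{1/3})}$.

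We adapt several other known ideas:

- the encoding of search problems by monotone functions (Göös and Pitassi, 2018);
- the expansion of rectangles into conjunctions (Göös et al., 2016; Kothari et al., 2022);
- the removal of exceptional rows and columns (Garg et al., 2020);
- the rank method (Razborov, 1990; Pitassi and Robere, 2018);
- for the upper bound, the local search of Aldous (1983) and the double counting of Gärtner and Welzl (2001).

## 3 Notations

Let $\mathcal G=(V,E)$ be a graph with $n$ nodes and neighborhoods $N(i)$. Its $k$-core $C_k(\mathcal G)$ is the largest set of nodes inducing minimum degree at least $k$. A set $W\subseteq V$ is *collapsing* if $C_k(\mathcal G\setminus W)=\emptyset$. We write $y(W)=\sum_{i\in W}y_i$. Logarithms are binary, implied constants may depend on $k$, and $n$ is sufficiently large. A tilde hides factors polylogarithmic in $n$.

**Definition 1.** A *penalty formulation* for $\mathcal G$, of size $s$ and penalty $M\ge1$, consists of an affine function $c$ and a polyhedron $P$ of points $(y,\xi)$ with $y\in[0,1]^V$. The polyhedron is described by $s$ inequalities and any number of equations, and

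$$\max_{(y,\xi)\in P}\ \big(c(y,\xi)-My(W)\big)=|C_k(\mathcal G\setminus W)|\qquad\text{for all }W\subseteq V.$$

The nonnegative rank $\mathrm{rk}_+(F)$ is the least number of nonnegative rank-one matrices $f\otimes g$ that sum to $F$. A *rectangle* is a product of a set of rows and a set of columns, and we identify it with its indicator matrix. Densities of sets and the $L^2$ norm $\|\cdot\|$ refer to uniform probability measures.

For $z\in\{\pm1\}^m$, let $\chi_S(z)=\prod_{v\in S}z_v$. A *conjunction* $C$ is the $0/1$ indicator that certain variables take prescribed values. Its *width* $|C|$ is the number of these literals. The absolute values of its Fourier coefficients sum to $1$.

We use the hypercontractive inequality (Bonami, 1970), which states that $\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$. For $f\ge0$ with mean $1$, it gives

$$\sum_{S\ne\emptyset}\rho^{|S|}\hat f(S)^2\le(\max f)^{2\rho}-1.\tag{1}$$

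## 4 Penalty formulations for the Collapsed k-Core Problem

Both formulations in this section have objective $c=y(V)$, and both contain a point whose $y$-part is the incidence vector of $C_k(\mathcal G\setminus W)$. A penalty $M$ is therefore valid as soon as, for every $W$ and every feasible point,

$$y\big(V\setminus C_k(\mathcal G\setminus W)\big)\le M\,y(W).\tag{2}$$

Given $W$, order the nodes outside the core by listing $W$ first and then the others in an order in which they leave. Each listed node outside $W$ has fewer than $k$ neighbors that come later or belong to the core.

### 4.1 The compact formulation

After complementing the node variables and projecting out the edge variables, the LP of Cerulli et al. (2023) reads

$$y\in[0,1]^V,\qquad\sum_{j\in N(i)}\min(y_i,y_j)\ge k\,y_i\quad(i\in V).$$

With the edge variables, it has size $O(n+|E|)$.

**Proposition 1.** *This LP is a penalty formulation with $M=2^n$. If $k\le2$, it is one with $M=n^2$.*

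*Proof.* For a listed node $i\notin W$, the later neighbors and those in the core contribute at most $(k-1)y_i$ to the constraint. Hence $y_i$ is at most the sum of $y$ over its earlier neighbors. The running total of $y$ at most doubles with each node, which gives (2) with $M=2^n$.

If $k\le2$, each listed node outside $W$ has at most one later neighbor. So at most $n^2$ increasing paths start at a given node of $W$ and continue outside $W$. Unrolling the inequalities along these paths gives (2) with $M=n^2$. ∎

### 4.2 Formulations with smaller penalties

A *state* of a node $v$ is either "inactive" or a set of $k$ neighbors of $v$, in which case $v$ is *active*. An assignment of states to some nodes is *consistent* if no node assigned "inactive" belongs to the state of another.

Fix $d\ge1$. Introduce a nonnegative variable, called its *weight*, for each consistent assignment to at most $3d+2$ nodes. The empty assignment has weight $1$. For each assignment to at most $3d+1$ nodes and each further node, the weight of the assignment equals the total weight of its consistent extensions to that node. Let $y_v$ be the total weight of the active states of $v$.

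**Theorem 1.** *This is a penalty formulation of size $n^{O(d)}$ with $M=(2d^2+1)^{\lceil n/d^2\rceil}$. Consequently, for $s\ge n^3$,*

$$\log M_k(n,s)=O\big(n\log^3n/\log^2s+\log n\big).$$

*Proof.* The core gives a feasible point: each of its nodes chooses $k$ neighbors in the core.

To prove (2), split the listed nodes outside $W$ into consecutive groups of $d^2$ nodes, the last group possibly smaller. Fix a node $v$ in a group $B$, and let $Y$ be the sum of $y$ over all nodes before $B$. It suffices to show $y_v\le2Y$, because each group then multiplies the running total by at most $2d^2+1$.

Every active state of a node $u\in B$ contains an earlier node. Call the earliest one $\mathrm{next}(u)$. For $Z\subseteq B\setminus\{v\}$ with $|Z|=\min(d,|B|-1)$, consider the following decision tree.

1. Read the states of $Z\cup\{v\}$, and stop if $v$ is inactive.
2. Let $u_0$ be the earliest active node read. Read in turn $u_1=\mathrm{next}(u_0)$, $u_2=\mathrm{next}(u_1)$, and so on.
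3. *Exit* as soon as some $u_i$ precedes $B$. *Stay* if $u_1,\dots,u_{2d}$ all belong to $B$.

By consistency, every $u_i$ is active. Hence $u_i\notin Z\cup\{v\}$ for $i\ge1$. The total weights of the two kinds of leaves satisfy $\mathrm{exit}(Z)+\mathrm{stay}(Z)=y_v$.

The tree has depth at most $3d+1$. By induction from the leaves, the defining equations imply the following for any node $u$. Within any subtree, the leaves that read $u$ and find it active weigh at most as much as the root of that subtree with the added condition that $u$ is active. Summing over the nodes $u$ before $B$ gives $\mathrm{exit}(Z)\le Y$.

If $Z=B\setminus\{v\}$, no leaf stays and we are done. Otherwise, let $e(Z',u)$ be the weight of the event that $v$ is active and $u$ is the earliest active node of $Z'\cup\{v\}$. Apply the same observation to the subtrees that follow step 1. Each staying leaf is counted for $2d$ nodes $u$, so

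$$2d\cdot\mathrm{stay}(Z)\le\sum_{u\in B\setminus(Z\cup\{v\})}e(Z\cup\{u\},u).$$

For fixed $Z'$ these events are disjoint, and thus $\sum_{u\in Z'}e(Z',u)\le y_v$. Summing over $Z$ yields

$$2d\sum_Z\mathrm{stay}(Z)\le\binom{|B|-1}{d+1}y_v\le d\binom{|B|-1}{d}y_v.$$

Some $Z$ therefore has $\mathrm{stay}(Z)\le y_v/2$, and $y_v\le2Y$ follows.

For the last assertion, take the largest $d\le\lceil\sqrt n\rceil$ for which the size is at most $s$. If there is none, then $s=n^{O(1)}$ and Proposition 1 applies. ∎

In particular, $d=\lceil\sqrt n\rceil$ gives size $2^{O(\sqrt n\log n)}$ and penalty $O(n)$.

## 5 A family of hard instances

### 5.1 From formulations to matrices

Let $S_M(\mathcal G)$ be the matrix with a row for each non-collapsing set $W^+$, a column for each collapsing set $W^-$, and entries $M|W^-\setminus W^+|-1$.

**Lemma 1.** *A penalty formulation of size $s$ and penalty $M$ gives $\mathrm{rk}_+(S_M(\mathcal G))\le s+2n+2$.*

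*Proof.* For each $W^+$, fix an optimal point $(y,\xi)$. At this point the entry equals

$$\big[My(W^-)-c\big]+\big[c-My(W^+)-1\big]+M\!\!\sum_{i\in W^-\setminus W^+}\!\!(1-y_i)+My(W^+\setminus W^-).$$

The first bracket is nonnegative on all of $P$. By Farkas' lemma, it is a nonnegative combination of the $s$ slacks and the constant $1$, with coefficients depending only on $W^-$. The second bracket is nonnegative and depends only on $W^+$. Each of the last two terms has nonnegative rank at most $n$. ∎

### 5.2 From circuits to graphs

**Lemma 2.** *Let $k\ge3$. For every monotone circuit of size $N$, there is a graph with $O(N)$ nodes and maximum degree $k+1$ that contains the inputs as nodes and has the following property. A set $W$ of inputs is collapsing if and only if the circuit outputs $0$ when exactly the inputs in $W$ are set to $0$.*

*Proof.* By inserting unary gates, we may assume that gates have fan-in at most two, that each gate or input meets at most three wires, and that the output gate is unary with no outgoing wire.

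Take one node for each gate or input. Replace each wire by a 4-cycle. Join one node of the cycle, its *entry*, to the tail of the wire, and join the opposite node to the head. Assign a *demand* to each node:

- Entries have demand $3$, and the other cycle nodes have demand $2$.
- The output gate has demand $3$.
- Every other circuit node has demand equal to its fan-out, plus $0$ for an input, $1$ for an OR or unary gate, and $2$ for an AND gate.

All demands are at most $3$. A *block* is a copy of $K_{k+1}$ with the edge between its *first* and *last* nodes removed. A third node of the block is its *port*. Join each node of demand $a$ to the ports of $k-a$ blocks of its own. Chain all blocks by joining the last node of each to the first node of the next, and close the chain into a ring through the output gate. The maximum degree is $k+1$.

Suppose the output is $1$. Take all blocks, all circuit nodes of value $1$, and the cycles of their outgoing wires. These nodes induce minimum degree at least $k$.

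Suppose the output is $0$. When the tail of a wire leaves, its entry leaves, then the two adjacent cycle nodes, and then the opposite node. By induction along the circuit, every gate of value $0$ falls below its demand and leaves. This includes the output gate.

The first node of the first block now has degree $k-1$ and leaves. So do the other nodes of that block, apart from the port and the last node. These two are left with degree at most $2$, and they leave as well. The same happens in each following block. Without the blocks, all cycles disappear, and then all circuit nodes. ∎

### 5.3 The instances

The construction has integer parameters $D\ge3$, $L\ge1$ and $q\ge81$. Put

$$h=\lceil\log(1024D)\rceil,\qquad\ell=(D+2)h,\qquad m_0=\ell\,2^h=O(D^2\log D).$$

Consider a layered network of *cells* $(i,\beta)$, where $0\le i\le L\ell$ and $\beta\in\{0,1\}^h$. Outside the last layer, the two successors of $(i,\beta_1\cdots\beta_h)$ are $(i+1,\beta_2\cdots\beta_h0)$ and $(i+1,\beta_2\cdots\beta_h1)$. The *source* is $(0,0\cdots0)$. *Stage* $j$ consists of layers $(j-1)\ell+1,\dots,j\ell$ and has $m_0$ cells. The total number of cells is $m\le2Lm_0$.

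A vector $z\in\{\pm1\}^m$ turns each cell *on* ($+1$) or *off* ($-1$). A *fault* is one of $m+1$ conjunctions: either the source is off, or a given cell is on and has no successor that is on. In particular, every cell of the last layer that is on gives a fault. Let $\mathrm{viol}(z)$ be the number of faults that hold.

A *label* is a pair $(\sigma,\pi)\in\{\pm1\}\times[q]$, and a *table* is a vector in $\{\pm1\}^q$. A row $x$ assigns a label $(\sigma_v,\pi_v)$ to each cell $v$. A column $t$ assigns a table $t_v$ to each cell. Together they determine $z=z(x,t)$ by

$$z_v=\sigma_v\,t_{v,\pi_v}.$$

For uniform $(x,t)$, the vector $z$ is uniform. We regard functions of $z$ as matrices through this map.

**Lemma 3.** *There is a graph $\mathcal G$ with $O(Lm_0q^3)$ nodes and maximum degree $k+1$ such that $\mathrm{rk}_+(M\cdot\mathrm{viol}-1)\le\mathrm{rk}_+(S_M(\mathcal G))$ for all $M\ge1$.*

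*Proof.* Take a circuit input for each fault and each labeling of the at most three cells that it involves. For a cell $v$ with successors $v',v''$ and a label $a$, define

$$g_{v,a}=\bigvee_{a',a''}\big(\mathrm{in}(v;a,a',a'')\wedge g_{v',a'}\wedge g_{v'',a''}\big).$$

In the last layer, let $g_{v,a}=\mathrm{in}(v;a)$. The output is $\bigvee_a(\mathrm{in}_0(a)\wedge g_{\mathrm{source},a})$, where the inputs $\mathrm{in}_0(a)$ belong to the fault "the source is off". Apply Lemma 2 to this circuit.

Let $W_x^+$ consist of the inputs whose labels disagree with $x$. When these are set to $0$, all gates $g_{v,x_v}$ and the output equal $1$. So $W_x^+$ is not collapsing.

Let $W_t^-$ consist of the inputs whose labels, together with $t$, produce the corresponding fault. When these are set to $0$, backward induction on the layers shows that $g_{v,a}=0$ whenever $a$ and $t_v$ turn $v$ on. Hence the output is $0$, and $W_t^-$ is collapsing.

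Finally, $|W_t^-\setminus W_x^+|=\mathrm{viol}(z(x,t))$. ∎

## 6 Test functionals

Every $z$ has a fault. We construct a linear functional that behaves like a distribution on narrow conjunctions, but gives the faults total weight only $2^{-L}$.

### 6.1 Random walks

Put $\delta=2^{-10}$ and $\theta=63/64$. A sequence of bits $(\beta_i)$ describes the walk that visits the cell $(i,\beta_{i-h+1}\cdots\beta_i)$ in layer $i$.

The *main walk* has $\beta_i=0$ for $i\le0$ and independent uniform bits for $i\ge1$. It visits every layer. Each stage $j$ also has $r_j$ *side walks*, where the $r_j$ are independent and $\Pr[r_j=r]=(1-\theta)\theta^r$. A side walk visits only the layers of its stage. It has its own uniform bits for $i\le j\ell-h$ and copies the main walk's bits afterwards. It therefore meets the main walk in layer $j\ell$.

Let $\mu$ denote expectation when exactly the visited cells are on. The only fault is then the end of the main walk, so $\mu(\mathrm{viol})=1$.

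The *level* $\mathrm{lev}(C)$ of a conjunction is $\infty$ if $\mu(C)=0$. Otherwise, it is the least $j\in[L]$ such that all on-literals of $C$ lie in layers at most $j\ell-h$, and it is $L+1$ if there is no such $j$. Adding literals cannot lower the level. Every fault has level greater than $L$.

Fix $j\le L$. A *history* $\omega$ specifies the main walk up to layer $(j-1)\ell$ and the side walks of all earlier stages. Let $\mu^{\omega,r}$ denote expectation given $\omega$ and $r_j=r$, with all walks cut off after layer $j\ell-h$. For a set $S$ of cells of stage $j$, let $O_S$ be the conjunction stating that they are all off. Then

$$\mu^{\omega,r}(O_S)=p_\omega(S)\,p(S)^r,\tag{3}$$

where $p_\omega(S)$ and $p(S)$ are the probabilities that the cut-off main walk and a cut-off side walk miss $S$. If $|S|\le D$, then $p(S)\ge1-\delta$.

We now set $r=-1$. The purpose is that one "negative" side walk cancels the main walk wherever the two cannot be told apart. Formally, the $O_S$ with $|S|\le D$ form a basis of the polynomials of degree at most $D$ in the variables of stage $j$. Define $\Lambda^\omega=\mu^{\omega,-1}$ on this basis by (3), and put $\Lambda^\omega(\chi_S)=0$ for larger subsets $S$ of the stage. To apply $\Lambda^\omega$ to a function of all cells, first substitute the values given by $\omega$ before stage $j$, and "off" after it. Let

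$$\Lambda_j=\mathbb E_\omega\Lambda^\omega\quad(j\le L),\qquad\Lambda_{L+1}=\mu.$$

**Lemma 4.** *Let $j\le L$, let $\omega$ be a history for stage $j$, and let $|C|\le D$.*

*(a) $|\Lambda^\omega(\chi_S)|\le2$ for every $S$.*

*(b) If $\mathrm{lev}(C)<j$, then $\Lambda_j(C)\ge\mu(C)$.*

*(c) $\Lambda_j(C)\ge-\mu(C)/4$.*

*(d) If $\mathrm{lev}(C)>j$, then $\Lambda^\omega(C)=0$.*

*Proof.* Let $u$ be a function of a set $S$ of at most $D$ cells of stage $j$. Let $\gamma_e^\omega(u)$ be the expectation, with $e$ side walks, of $u$ times the indicator that all $e$ cut-off side walks meet $S$. For every integer $r\ge-1$,

$$\mu^{\omega,r}(u)=\sum_{e\ge0}\binom re\,p(S)^{r-e}\,\gamma_e^\omega(u).\tag{4}$$

By linearity, it suffices to check this for $u=O_{S'}$ with $S'\subseteq S$. In that case $\gamma_e^\omega(u)=p_\omega(S')(p(S')-p(S))^e$, and (4) is the binomial series. It converges because $p(S')-p(S)\le\delta<p(S)$.

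If $|u|\le1$, then $|\gamma_e^\omega(u)|\le\delta^e$. So (4) gives $|\Lambda^\omega(u)|\le1/(1-2\delta)$, which proves (a).

In case (b), $C$ has only off-literals from stage $j$ onward. Let $S$ be the set of its cells in stage $j$. If $\omega$ satisfies the earlier literals, then $\mu(C\mid\omega)\le p_\omega(S)\le p_\omega(S)/p(S)=\Lambda^\omega(C)$. Otherwise both sides vanish.

For (c) and (d), divide the first $(D+1)h$ layers of stage $j$ into intervals of $h$ layers. One interval, say $i+1,\dots,i+h$, contains no literal of $C$. Write $C=C^\uparrow C^\downarrow$, where $C^\uparrow$ concerns the layers before this interval and $C^\downarrow$ those after it. The earlier layers depend only on bits of index at most $i$, and the later layers only on bits of larger index. Thus any set $S$ of cells of $C$ in stage $j$, split in the same way, satisfies

$$p_\omega(S)=p_\omega(S^\uparrow)\,p(S^\downarrow),\qquad p(S)=p(S^\uparrow)\,p(S^\downarrow).$$

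The factor $p(S^\downarrow)$ cancels in $\Lambda^\omega(O_S)$. If $C^\downarrow$ has an on-literal, it follows that $\Lambda^\omega(C)=0$, and both claims hold.

Assume that it has none, so that $\Lambda^\omega(C)=\Lambda^\omega(C^\uparrow)$. Let $S$ be the set of cells of $C^\uparrow$ in stage $j$, and let $\gamma_e=\mathbb E_\omega\gamma_e^\omega(C^\uparrow)\ge0$. By (4),

$$\Lambda_j(C)\ge-\sum_{e\ge1}2^e\gamma_e.\tag{5}$$

We next bound $\mu(C)$ from below. Condition on $r_j=r$ and on all walks up to layer $i$. The later bits of the main walk determine the probability that one side walk of stage $j$ meets a cell of $C^\downarrow$. This probability has mean at most $\delta$, so it is at most $4\delta$ with probability at least $3/4$. The main walk and the side walks of later stages meet a cell of $C^\downarrow$ with probability at most $64\delta=1/16$. Hence $C^\downarrow$ holds with conditional probability at least $\frac12(1-4\delta)^r$.

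With $\eta=\theta(1-4\delta)$, formula (4) now gives

$$\mu(C)\ge\frac{1-\theta}2\sum_{r\ge0}\eta^r\sum_e\binom re p(S)^{r-e}\gamma_e=\frac{1-\theta}2\sum_e\frac{\eta^e\gamma_e}{(1-\eta\,p(S))^{e+1}}\ge\frac14\sum_{e\ge0}32^e\gamma_e.\tag{6}$$

The last step uses $\eta\ge4/5$ and $1-\eta\,p(S)\le\frac1{64}+5\delta\le\frac1{40}$. Inequalities (5) and (6) prove (c).

Under our assumption on $C^\downarrow$, the condition $\mathrm{lev}(C)>j$ means that $\mu(C)=0$. By (6), all $\gamma_e^\omega(C^\uparrow)$ then vanish, and (4) proves (d). ∎

For $1\le j\le L+1$, define

$$\Phi_j=\sum_{i=j}^{L+1}2^{j-i}\Lambda_i.$$

**Lemma 5.** *These functionals have the following properties.*

*(a) $\Phi_1(1)\ge1$ and $\Phi_1(\mathrm{viol})=2^{-L}$.*

*(b) $|\Phi_j(C\chi_S)|\le4$ for all $C$ and $S$.*

*(c) $\Phi_j(C)\ge0$ if $|C|\le D$.*

*(d) If $1\le d\le D$, $|C|\le d$ and $\mathrm{lev}(C)=j$, then $\Phi_j(C)\ge2^{-3hd^2-2}$.*

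*Proof.* Part (a) follows from $\Lambda_i(1)=1$ and Lemma 4(d). Part (b) follows from Lemma 4(a).

Let $|C|\le D$. By Lemma 4, the term $\Lambda_i(C)$ vanishes for $i<\mathrm{lev}(C)$, is at least $-\mu(C)/4$ for $i=\mathrm{lev}(C)$, and is at least $\mu(C)$ for larger $i$ and for $i=L+1$. This proves (c). It also shows that $\Phi_j(C)\ge\mu(C)/4$ when $\mathrm{lev}(C)=j$.

For (d), take an outcome of the walks that satisfies $C$. Retain at most $d$ side walks, enough to cover the on-literals that the main walk misses. The stages that contain literals have exactly the retained numbers of side walks with probability at least $2^{-7d}$. The cells visited in the layers that contain literals are then fixed by at most $dh$ bits of each of at most $d+1$ walks. Hence $\mu(C)\ge2^{-7d-d(d+1)h}\ge2^{-3hd^2}$. ∎

### 6.2 Rank-one matrices

For a matrix $F$, let $\bar F(z)$ be the average of its entries with $z(x,t)=z$. We apply our functionals to $F$ by applying them to $\bar F$.

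**Lemma 6.** *If $f,g\ge0$, then $\overline{f\otimes g}=\sum_Cc_C\,C$, where $c_C\ge0$ and $\sum_C2^{|C|}c_C\le\|f\|\,\|g\|$. Consequently,*

$$-4\cdot2^{-D}\|f\|\,\|g\|\le\Phi_j(f\otimes g)\le4\|f\|\,\|g\|.\tag{7}$$

*Proof.* We use induction on the number of cells. The case of no cells is trivial.

Choose a uniform 9-element set $J\subseteq[q]$ and uniform signs $\epsilon\in\{\pm1\}^J$. For $\iota=\pm1$, let $f_\iota$ be the average of $f$ over the labels $(\iota\epsilon_\pi,\pi)$, $\pi\in J$, of the first cell. Let $g_\iota$ be the average of $g$ over the tables of the first cell that equal $\iota\epsilon$ on $J$. Both are functions of the remaining cells. Given $z_1=\zeta$, the average of $f\otimes g$ over the first cell is $\frac12\mathbb E\sum_\iota f_\iota\otimes g_{\zeta\iota}$.

Let $f^\vee$ and $f^\wedge$ be the pointwise maximum and minimum of $f_+$ and $f_-$, and let $f'_\iota=f_\iota-f^\wedge$. With the same notation for $g$,

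$$\sum_\iota f_\iota\otimes g_{\zeta\iota}=f^\vee\otimes g^\wedge+f^\wedge\otimes g^\vee+\sum_\iota f'_\iota\otimes g'_{\zeta\iota}.$$

Apply the induction hypothesis to each term. The first two terms do not depend on $\zeta$, so only the others need the additional literal $z_1=\zeta$. We have

$$\|f^\vee\|^2+\|f^\wedge\|^2=\|f_+\|^2+\|f_-\|^2,\qquad\|f'_+\|+\|f'_-\|\le\sqrt2\,\|f_+-f_-\|.$$

By Cauchy–Schwarz, the resulting sum $\sum_C2^{|C|}c_C$ is at most $\sqrt{K(f)K(g)}$, where

$$K(f)=\mathbb E\Big[\tfrac12\|f_+\|^2+\tfrac12\|f_-\|^2+2\|f_+-f_-\|^2\Big].$$

Let $f_0=\mathbb Ef_\iota$, which is the average of $f$ over the first cell. The nine sampled labels are uniform, with distinct pointers and independent signs. Their contributions are therefore nonpositively correlated, and $\mathbb E\|f_\iota-f_0\|^2\le\frac19\|f-f_0\|^2$. The same bound holds for $g$, because a nonconstant character of the first table survives the averaging with probability at most $9/q\le1/9$. Thus

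$$K(f)\le\|f_0\|^2+\big(\tfrac19+\tfrac89\big)\|f-f_0\|^2=\|f\|^2,$$

and likewise $K(g)\le\|g\|^2$. This completes the induction. Inequality (7) follows from Lemma 5(b) and (c). ∎

## 7 Lower bounds on the penalty

We state the theorems for the matrices $S_M(\mathcal G)$. By Lemma 1, they give the bounds on $M_k(n,s)$ announced in Section 1.

### 7.1 Large formulations

**Theorem 2.** *Let $k\ge3$ and $\log s\ge n^{1/3}$. There is a graph $\mathcal G$ with at most $n$ nodes and maximum degree at most $k+1$ such that $\mathrm{rk}_+(S_M(\mathcal G))\le s$ implies*

$$\log M\ge\Omega\Big(\frac n{\log^2s\,\log n}\Big)-2.$$

*Proof.* Take $q=81$, $D=\lceil4\log s\rceil$ and $L=\lfloor c_0n/(\log^2s\,\log n)\rfloor$ for a small constant $c_0>0$. If $L=0$, there is nothing to prove. Otherwise the graph of Lemma 3 has at most $n$ nodes, $m+1\le n$, and $L\le\log s$.

Suppose that $M\le2^{L-1}$ and that $M\cdot\mathrm{viol}-1$ is a sum of $s$ nonnegative rank-one matrices. Each has entries at most $Mn\le s^2/2$. Applying $\Phi_1$, and using Lemma 5(a) and (7), gives

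$$-\tfrac12\ge M2^{-L}-\Phi_1(1)\ge-2s^3\,2^{-D}\ge-2/s,$$

a contradiction. ∎

### 7.2 Compact formulations

The preceding argument needs $M<2^D$, because the error in (7) is multiplied by $M$. For compact formulations we must take $D$ polylogarithmic while $L$ is almost linear in $n$. We therefore assign a level to each rectangle and compare it only with errors of its own magnitude. Two facts make this possible. Rectangles of high level can be ignored however large their coefficients are (Lemma 7). After a small cleaning, each rectangle has a strictly positive value at its own level (Lemmas 8 and 9).

Throughout this subsection, $d$ is sufficiently large and

$$D=d^3,\qquad q=(4m_0)^6,\qquad L\le2^{d/10}.$$

Then $h=O(\log d)$, $m_0=O(d^6\log d)$ and $4qm+1\le2^d$. A rectangle *lies in* $C$ if $C(z(x,t))=1$ on all its entries. Products of matrices are entrywise.

**Lemma 7.** *Let $j\le L$. Let $F$ be a real linear combination of at most $2^{2d^2}$ rectangles, each lying in a conjunction of width at most $d$ and level greater than $j$. Then $|\Lambda_j(F)|\le2^{-D}\max|F|$.*

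*Proof.* Fix a history $\omega$. Outside stage $j$, fix labels and tables that produce the values substituted by $\Lambda^\omega$. Since $\Lambda_j(F)$ is an average over such choices, it suffices to treat the restricted matrix, which we still call $F$.

Let $\psi=\sum_S\Lambda^\omega(\chi_S)\chi_S$, with $S$ ranging over the subsets of stage $j$. Then $\Lambda^\omega(F)=\mathbb E[\psi F]$, and Lemma 4(a) gives $|\psi|\le2(m_0+1)^D$.

Consider one of the rectangles whose restriction $R$ is nonempty, and let $C$ be its conjunction. For $|S|\le D/2$, the function $C\chi_S$ is a signed sum of conjunctions of width at most $D$ and level greater than $j$. Lemma 4(d) gives $\mathbb E[\psi C\chi_S]=0$. Hence $\psi R=(\psi C)R$ is a linear combination of matrices $\chi_SR$ with $|S|>D/2$.

Let $H$ be the matrix of $\prod_vz_v$, the product being over stage $j$. It is the $m_0$-th Kronecker power of the matrix $(\sigma t_\pi)$. With respect to the uniform measures, the latter has $q$ nonzero singular values, all equal to $q^{-1/2}$. So $H$ has operator norm $q^{-m_0/2}$, and $H\chi_S$ has rank $q^{m_0-|S|}$. Multiplication by a rectangle does not increase rank. Therefore $\Gamma=H\psi F$ satisfies

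$$\operatorname{rank}\Gamma\le2^{2d^2}\sum_{i>D/2}m_0^i\,q^{m_0-i}\le2^{2d^2+1}q^{m_0}(m_0/q)^{D/2}.$$

The entries of $H$ are $\pm1$, so $\mathbb E[\psi F]=\mathbb E[H\Gamma]$. Bounding the trace norm of $\Gamma$ by $\sqrt{\operatorname{rank}\Gamma}\,\|\Gamma\|$, we obtain

$$|\mathbb E[\psi F]|\le q^{-m_0/2}\sqrt{\operatorname{rank}\Gamma}\,\|\Gamma\|\le2^{d^2+2}\big((m_0/q)^{1/4}(m_0+1)\big)^D\max|F|.$$

The base of the $D$-th power is at most $1/4$, and the claim follows. ∎

A *pattern* $\alpha$ is an assignment of labels to a set $I$ of cells. For $|I|\le d$, call a set $A$ of rows *$\alpha$-regular* if all its rows agree with $\alpha$ and the following hold on the cells outside $I$:

- The set $\Pi$ of pointer vectors $\pi$ occurring in $A$ has density at least $2^{-d}$.
- Each $\pi\in\Pi$ occurs with exactly a $2^{-d}$ fraction of the sign vectors $\sigma$.
- For uniform $\pi\in\Pi$ and every $S$, each value of $\pi_S$ has probability at most $(4/q)^{|S|}$.

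A regular set has density at least $(8q)^{-d}\ge2^{-d^2}$.

**Lemma 8.** *Every set $A$ of rows of density at least $2^{1-d}$ contains a regular set.*

*Proof.* For a pattern $\alpha$ on any set $I$, let $\Pi_\alpha$ consist of the pointer vectors outside $I$ that, together with $\alpha$, give a row of $A$ for at least a $2^{-d}$ fraction of the sign vectors. Let $\delta_\alpha$ be the density of $\Pi_\alpha$. For the empty pattern, $\delta_\emptyset\ge2^{-d}$. Choose $\alpha$ to maximize $2^{-|I|}\delta_\alpha$. Then $|I|\le d$ and $\delta_\alpha\ge2^{-d}$.

Fix a value of $\pi_S$. By averaging over the signs on $S$, every vector of $\Pi_\alpha$ with this value restricts to a vector of $\Pi_{\alpha'}$, for one of the $2^{|S|}$ extensions $\alpha'$ of $\alpha$ that have these pointers on $S$. Maximality gives $\delta_{\alpha'}\le2^{|S|}\delta_\alpha$. The value therefore has probability at most $(4/q)^{|S|}$. It remains to keep exactly the required number of sign vectors for each $\pi\in\Pi_\alpha$. ∎

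**Lemma 9.** *Let a rectangle $R$ contain $A\times B$, where $A$ is $\alpha$-regular and $B$ has density at least $2^{-2d^2}$. Suppose that $z_I$ is constant on $A\times B$, and that the conjunction $C$ prescribing this value has level $j\le L+1$. Then $\Phi_j(R)\ge2^{-D/2}$.*

*Proof.* For $S$ disjoint from $I$, let $\kappa_S$ be the mean of $\chi_S(z)$ on $A\times B$. Fourier inversion gives

$$\overline{A\times B}=\mathrm{dens}(A)\,\mathrm{dens}(B)\,2^{|I|}\cdot C\Big(1+\sum_{S\ne\emptyset}\kappa_S\chi_S\Big).\tag{8}$$

Let $f_\pi\le2^d$ be the probability density of the signs in $A$ given $\pi$. Let $g\le2^{2d^2}$ be the density of the uniform distribution on $B$. Write $\hat g(S,\pi_S)$ for the Fourier coefficient of $g$ at $\prod_{v\in S}t_{v,\pi_v}$. Then $\kappa_S=\mathbb E_\pi[\hat f_\pi(S)\,\hat g(S,\pi_S)]$.

Put $\rho=4/\sqrt q$. By the inequality of arithmetic and geometric means,

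$$\sum_{S\ne\emptyset}2^{|S|}|\kappa_S|\le\frac12\,\mathbb E_\pi\sum_{S\ne\emptyset}\rho^{|S|}\hat f_\pi(S)^2+\frac12\,\mathbb E_\pi\sum_{S\ne\emptyset}(4/\rho)^{|S|}\hat g(S,\pi_S)^2.$$

Since $(4/\rho)(4/q)=\rho$, regularity bounds the second expectation by $\sum_{T\ne\emptyset}\rho^{|T|}\hat g(T)^2$. By (1), the right-hand side is at most $2^{4d^2\rho}-1\le1/2$.

For $|S|\le D/2$, Lemma 5(c) implies $|\Phi_j(C\chi_S)|\le\Phi_j(C)$. For larger $S$ we use Lemma 5(b). Together with Lemma 5(d), this gives

$$\Phi_j\Big(C\Big(1+\sum_{S\ne\emptyset}\kappa_S\chi_S\Big)\Big)\ge\tfrac12\Phi_j(C)-2^{1-D/2}\ge2^{-3hd^2-4}.$$

By (8), $\Phi_j(A\times B)\ge2^{-O(d^2\log d)}$. The rest of $R$ is a disjoint union of two rectangles, which contribute at least $-8\cdot2^{-D}$ by (7). As $D=d^3$, the claim follows. ∎

**Theorem 3.** *Let $k\ge3$ and $s\ge n$. There is a graph $\mathcal G$ with at most $n$ nodes and maximum degree at most $k+1$ such that $\mathrm{rk}_+(S_M(\mathcal G))\le s$ implies*

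$$\log M\ge\Omega\big(n/\log^{120}s\big)-2.$$

*Proof.* Take $d=\lceil10\log s\rceil$ and $L=\lfloor c_0n/d^{120}\rfloor$ for a small constant $c_0>0$. We may assume $L\ge1$. The graph of Lemma 3 has $O(Lm_0^{19})\le n$ nodes. Suppose that $M\le2^{L-1}$ and that $M\cdot\mathrm{viol}-1$ is a sum of $s$ nonnegative rank-one matrices.

*Step 1: rounding.* Scale all factors to have entries at most $M(m+1)$. Round them down to numbers with $O(L+d)$ binary digits, and expand in binary. This gives

$$M\cdot\mathrm{viol}=1+Z+\sum_ec_eR_e,\tag{9}$$

with coefficients $c_e>0$ and at most $s\cdot O(L+d)^2\le2^{d/2}$ rectangles $R_e=A_e\times B_e$. The rounding error $Z$ is a sum of nonnegative rank-one matrices whose largest entries add up to at most $1$.

*Step 2: cleaning.* While some remaining row of some $A_e$ belongs to no regular subset of the remaining part of $A_e$, delete that row from the matrix and charge it to $e$. The rows charged to $e$ contain no regular set, since the first row of such a set could not have been charged. By Lemma 8, the deleted rows have total density at most $2^{1-d/2}$.

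For a pattern $\alpha$ on $I$ with $|I|\le d$, and for $\zeta\in\{\pm1\}^I$, let $B_{e,\alpha,\zeta}$ be the set of remaining columns of $B_e$ that, together with $\alpha$, give $z_I=\zeta$. While one of these sets is nonempty and has density below $2^{-2d^2}$, delete its columns from the matrix. There are at most $(4qm+1)^d\le2^{d^2}$ pairs $(\alpha,\zeta)$, and each set is deleted at most once. So the deleted columns have density at most $2^{-d/2}$.

Let $U$ be the rectangle that remains. Replace each $R_e=A_e\times B_e$ by its intersection with $U$, and discard the empty ones. With $F_0=U(1+Z)$, identity (9) becomes

$$M\,U\cdot\mathrm{viol}=F_0+\sum_ec_eR_e.\tag{10}$$

We have $0\le F_0\le2$. The complement of $U$ is a disjoint union of two rectangles of density at most $2^{1-d/2}$. Lemma 5(a) and (7) therefore give $\Phi_1(F_0)\ge3/4$.

*Step 3: levels.* Say that $(\alpha,\zeta)$ *occurs* in $R_e$ if $A_e$ contains an $\alpha$-regular set and $B_{e,\alpha,\zeta}\ne\emptyset$. Let $\lambda_e$ be the least level of the conjunction $z_I=\zeta$ over all pairs that occur in $R_e$. By Lemma 9,

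$$\Phi_{\lambda_e}(R_e)\ge2^{-D/2}\qquad\text{whenever }\lambda_e\le L+1.\tag{11}$$

Every row of $A_e$ belongs to a regular subset of $A_e$. Group the rows by the pattern of one such subset. For each group, divide the columns according to $\zeta$. This partitions $R_e$ into at most $2^{d^2}$ rectangles, each lying in a conjunction of width at most $d$ and level at least $\lambda_e$. Similarly, $U\cdot\mathrm{viol}$ is a sum of at most $(m+1)(2q)^3$ rectangles, each lying in a fault.

*Step 4: summing over the stages.* For $1\le j\le L+1$, let

$$F_j=F_0+\sum_{\lambda_e\le j}c_eR_e=M\,U\cdot\mathrm{viol}-\sum_{\lambda_e>j}c_eR_e.$$

The first expression bounds the entries of $F_j$. For $j\le L$, the second shows that Lemma 7 applies. Hence

$$\Lambda_j(F_j)\le2^{-D}\Big(2+\sum_{\lambda_e\le j}c_e\Big)\qquad(j\le L).$$

Moreover, $F_{L+1}\le M\cdot\mathrm{viol}$ entrywise, so $\Lambda_{L+1}(F_{L+1})\le M$. Multiply the $j$-th inequality by $2^{1-j}$ and add. With both sums restricted to $\lambda_e\le L+1$, we obtain

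$$\Phi_1(F_0)+\sum_e2^{1-\lambda_e}c_e\,\Phi_{\lambda_e}(R_e)\le2^{-L}M+2^{1-D}\Big(2+\sum_e2^{1-\lambda_e}c_e\Big).$$

By (11), each $c_e$ has at least as large a coefficient on the left as on the right. It follows that $\frac34\le\frac12+2^{2-D}$, a contradiction. ∎

### 7.3 Consequences for mixed-integer models

Adapting the penalty to the budget does not avoid these bounds. Every table turns its cell on for exactly $q$ labels, so all the sets $W_t^-$ of Lemma 3 have the same cardinality $b$. The proofs use only that the penalized optimum is at most $0$ on these sets and at least $1$ on the sets $W_x^+$. The second condition holds for every $M$ if the follower's LP is correct with the linking constraints $y_i\le1-w_i$.

The bounds also extend to models that do not come from duality. Consider a system of $s$ linear inequalities in $w\in[0,1]^V$, any number of continuous auxiliary variables, and $p$ binary auxiliary variables. Let $Q$ be its set of feasible vectors $w$. Such a system arises from a model of the problem by dropping the budget constraint, relaxing $w$, and requiring objective value at most zero.

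Call the system *monotone* if $Q$ is upward closed in $[0,1]^V$. Say that it has *tolerance* $\varepsilon\le1$ if $Q$ contains the incidence vector of every collapsing set, and contains no point at $\ell_\infty$-distance less than $\varepsilon$ from that of a non-collapsing set.

**Corollary 1.** *Let $k\ge3$ and $s\ge n$. Suppose that every graph with at most $n$ nodes has such a monotone system with tolerance $\varepsilon$. Then*

$$\log(1/\varepsilon)\ge\Omega\big(n/(p+\log s)^{120}\big)-2.$$

*If $1/\varepsilon$ is polynomial in $n$, then $p+\log s=\Omega(\sqrt n/\log n)$.*

*Proof.* Fix the binary auxiliary variables, and let $Q'\subseteq Q$ be the resulting polytope, assumed nonempty. For a non-collapsing $W^+$, monotonicity and tolerance give $\max_{i\notin W^+}w_i\ge\varepsilon$ on $Q'$. By the minimax theorem, some probability vector $\gamma$ supported outside $W^+$ satisfies $\gamma\cdot w\ge\varepsilon$ on $Q'$. If the incidence vector of $W^-$ belongs to $Q'$, write

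$$|W^-\setminus W^+|-\varepsilon=\big(\gamma(W^-)-\varepsilon\big)+\sum_{i\in W^-\setminus W^+}(1-\gamma_i).$$

By Farkas' lemma, these columns have nonnegative rank at most $s+n+1$. Hence $\mathrm{rk}_+(S_{1/\varepsilon}(\mathcal G))\le2^p(s+n+1)$. Theorem 3 gives the first claim. Theorem 2, applied with rank bound $2^{c_1\sqrt n/\log n}$ for a small constant $c_1>0$, gives the second. ∎

Removing monotonicity would require a breakthrough in circuit complexity. A Boolean formula of size $N$ gives a system of size $O(N+n)$ with $p=0$ and tolerance $1/(2N)$. To see this, bound each AND gate by each of its inputs, bound each OR gate by their sum, and set the output to $1$. Without monotonicity, the corollary would therefore show that a polynomial-time problem has no polynomial-size formulas.

## 8 Conclusion

For $k\ge3$, the follower of the Collapsed $k$-Core Problem has a compact LP, yet every compact penalty formulation needs a nearly exponential big-M in the worst case. Polynomially many additional variables and valid inequalities in the follower's problem cannot change this. A polynomial penalty becomes possible at size $2^{\tilde\Theta(\sqrt n)}$.

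The trade-off is not fully determined. For $\log s$ between polylogarithmic and $n^{1/3}$, our upper and lower bounds differ in the exponent of $\log s$. We have not optimized the exponent $120$, and we conjecture that $2$ is correct throughout. Our instances also use large budgets, so the results do not address the small budgets of the usual benchmarks. Whether semidefinite descriptions of the follower allow substantially smaller penalties is a further question.
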